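\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lg}{L_{\rm grp}}
\newcommand{\Ld}{L_{\rm dyn}}
\newcommand{\Lm}{L^*_{\min}}
\newcommand{\FCart}{F_{\rm Cart}}

\begin{document}
\title{A Short Proof of the Constant-Factor Guarantee for Dynamic Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic coded distributed computing, clusters of workers may arrive and
workers may disconnect before the Shuffle phase. Li, Cheng, and Wu gave a
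scheme whose load, when no worker disconnects, is within a factor of $2$ of the
best one-shot load if a cluster arrives, and within a factor of $4$ if none
does. We give a short proof in the same model, which assumes integer
replication levels, equal file batches, and symbol extension. We keep their
file placement and replace their array construction by a swap of two workers
and an elementary XOR exchange. The resulting one-shot scheme has an explicit
load for every feasible disconnection set, and this load never exceeds theirs.
A standard index coding argument gives the converse without the one-shot
restriction, so the factors $2$ and $4$ hold for both schemes against all
Shuffle schemes and placements. As by-products, the new scheme is within a
factor of $2$ of optimal whenever no worker disconnects, and within a factor of
$6$ for any feasible disconnection set and any fixed Reduce function
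assignment.
\end{abstract}

\section{Introduction}
Coded distributed computing (CDC) \cite{CDC} lowers the Shuffle traffic of a
MapReduce job by storing each file at several workers, so that one broadcast
can deliver intermediate values (IVs) to several receivers. Li, Cheng, and Wu
\cite{LCW} recently studied a dynamic version, in which heterogeneous clusters
arrive and workers disconnect while the surviving caches stay fixed. They
construct a scheme for all feasible disconnection sets. Their main guarantee
\cite[Theorem~3]{LCW} concerns the case without disconnections: the load is at
most $2$ times the best one-shot load over all placements if a cluster arrives,
and at most $4$ times that load otherwise.

Most of the work in their proof lies in the delivery. A placement delivery
array (PDA) is built for each cluster and converted into a basic PDA. The
Cartesian product of these arrays is then relabeled by a greedy merging
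procedure, organized in episodes and rounds. The new labels must be checked for
decodability and coverage, and each is sent by one of three rules.

We show that these steps can be dropped. Consider a batch of files cached by a
set $B$ of workers, and a worker $k\notin B$ that needs IVs from it. Swapping
$k$ for a member of $B$ in the same cluster gives a set in which everyone
except $k$ knows those IVs. The Shuffle thus splits into independent exchanges,
in each of which every worker wants one string known to all the others. The
strings have unequal lengths, which is the reason for the merging procedure in
\cite{LCW}. We instead pad them with zeros to a common length, and let each
worker transmit at positions where its own string is padding. The contributions
are the following.

\begin{itemize}
\item We obtain a one-shot scheme and an explicit formula for its load, valid
for every feasible disconnection set and every Reduce function assignment. The
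whole argument is in Section~\ref{sec:scheme}.

\item For the case without disconnections, we prove the bounds of
\cite[Theorem~3]{LCW} against all Shuffle schemes, one-shot or not. This proof
uses no cited result. A separate appendix reads the scheme of \cite{LCW} in our
notation and recovers its load formula and the same bounds for that scheme.

\item We record two by-products for the new scheme. Without disconnections, the
factor $4$ improves to $2$, with the help of the converse of \cite{CDC}. With
any feasible disconnections, a factor of $6$ holds relative to the optimum for
the same function assignment. Guarantees for general Shuffle schemes and for
disconnections were left open in \cite{LCW}.
\end{itemize}

\subsection{Related Work}
\textbf{Product placements.}
The model and the placement are those of \cite{LCW}, which builds on the subset
placement of Maddah-Ali and Niesen \cite{MN} and the Cartesian product of Wang
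et al.\ \cite{WCWC}. Zhang et al.\ \cite{ZZCC} earlier used a concatenated
placement for dynamic coded caching. Our swap expresses the basic PDA of
\cite{WCWC,LCW} in terms of sets. When each cluster stores each file once, it
gives the multicast groups of Woolsey, Chen, and Ji \cite{WCJ}.

\textbf{Exchange within a group.}
For strings of equal length, Lemma~\ref{lem:exchange} is the usual
device-to-device exchange \cite{JCM,CDC}. For three workers and unequal lengths,
it is due to Kiamari, Wang, and Avestimehr \cite[Lemma~1]{KWA}. Wang and Wu
\cite{WW} choose unequal message sizes in larger groups by solving an
optimization problem. The task is also a special case of data exchange for
omniscience \cite{MPEGR}, so we claim no novelty for its cost. Our point is
that a direct one-shot solution replaces the delivery construction of
\cite{LCW}.

\textbf{Converse bounds.}
Our converse is the acyclic bound of index coding \cite{BBJK}, averaged over
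orders as in coded caching \cite{WTP,YMA}. A coded caching form of the same
inequality appears in \cite[Eq.~(5)]{KNL}. Applying such a bound to one cluster
and then using convexity follows \cite{LCW}. Our converse proof is about as
long as the one there, so the simplification is on the achievability side.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\oplus$ is bitwise XOR. For a set $B$ with
$j\in B$ and $k\notin B$, we abbreviate $B\setminus\{j\}$ to $B-j$ and
$(B\setminus\{j\})\cup\{k\}$ to $B-j+k$.

\subsection{Paper Organization}
The model is recalled in Section~\ref{sec:model}, and the results are collected
in Section~\ref{sec:results}. After an example in Section~\ref{sec:example}, we
construct the scheme in Section~\ref{sec:scheme} and conclude in
Section~\ref{sec:conclusion}. Appendices~\ref{app:cor}--\ref{app:gap} complete
the main proof. Appendix~\ref{app:array} treats the scheme of \cite{LCW}, and
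Appendix~\ref{app:disc} proves the factor $6$.

\section{System Model}
\label{sec:model}
\subsection{Problem Formulation}
We use the model of \cite{LCW}. There are $N$ files and $K$ workers, and the
workers are partitioned into clusters $\cK_1,\ldots,\cK_C$ of sizes
$K_1,\ldots,K_C$. The first $C_{\rm ini}\geq1$ clusters are \emph{initial} and
contain $K_0$ workers in total. The other $C_{\rm new}\geq0$ clusters arrive
later. Worker $k\in\cK_c$ caches a set $\cM_k\subseteq[N]$ of $M_c$ files,
where $t_c=K_cM_c/N$ is an integer in $[K_c-1]$. An arrival must not change the
existing caches. Put
\[
\tau=\sum_{c\in[C]}t_c,\qquad \rho_c=\frac{K_c-t_c}{t_c}.
\]
Let $\rho_{\max}$ and $\rho_{\min}$ be the largest and smallest $\rho_c$ over
the initial clusters. Let $t_\star$ be the largest $t_c$ of an initial cluster
with $\rho_c=\rho_{\max}$.

There are $Q=K_0$ Reduce functions. Function $q$ takes as input the IVs
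$v_{q,1},\ldots,v_{q,N}$, and all IVs are independent uniform $T$-bit strings.
As in \cite{LCW}, symbol extension is permitted, so $T$ may be taken divisible
by any fixed integer.

\textbf{Map Phase:} Worker $k$ computes $v_{q,n}$ for all $q\in[Q]$ and
$n\in\cM_k$. We say that it caches these IVs.

\textbf{Disconnection and Reassignment:} At the start, each initial worker owns
one function and the other workers own none. A set $\cD$ of workers then
disconnects, and each function they owned passes to one connected worker. Let
$\gamma_k$ be the resulting number of functions owned by worker $k$. We allow
any reassignment rule, including the greedy rule of \cite{LCW}.

\textbf{Shuffle and Reduce Phases:} Each connected worker broadcasts a
fixed-length function of its cached IVs. From the broadcasts and its cache,
each connected worker must recover all input IVs of the functions it owns.

\begin{definition}[Communication load]
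The load of a scheme is the number of broadcast bits divided by $NQT$. Fix
$\cD$ and the function assignment. A placement $\cM=(\cM_k)_k$ with the
prescribed cache sizes is \emph{feasible} if each file is cached by a connected
worker. Let $L^*(\cM)$ be the infimum of the load over all Shuffle schemes, and
let $\Lm$ be the minimum of $L^*(\cM)$ over all feasible placements.
\end{definition}

A scheme is \emph{one-shot} if it sends XORs of IV pieces, and each intended
receiver obtains its piece from a single XOR and its cache. The optimal
one-shot load of any feasible placement satisfies
\begin{equation}
L^*_{\textnormal{one-shot}}(\cM)\geq L^*(\cM)\geq\Lm.
\label{eq:order}
\end{equation}

\subsection{Preliminaries}
\begin{definition}[Group]
A \emph{group} is a set $G$ of workers with $|G\cap\cK_c|=t_c$ for all
$c\in[C]$. The family of groups is $\cG$. We write $H_G=G\setminus\cD$ for the
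connected members of $G$, and $h_G=|H_G|$.
\end{definition}

We assume throughout that $|\cG|=\prod_c\binom{K_c}{t_c}$ divides $N$.
Statements about the scheme of \cite{LCW} carry the stronger assumption made
there, that $\FCart=|\cG|\prod_ct_c$ divides $N$. As in \cite{LCW}, the
disconnection set $\cD$ is \emph{feasible} if $|\cD\cap\cK_c|<t_c$ for some
$c$. Equivalently, every group has a connected member.

\section{Main Results}
\label{sec:results}
Let $\cD$ be feasible. Give each connected worker $k\in\cK_c$ the weight
$b_k=\gamma_k\rho_c$, and for each group $G$ put
\[
\alpha_G=\max_{k\in H_G}b_k,\qquad \sigma_G=\sum_{k\in H_G}b_k.
\]
If $H_G$ meets at least two clusters, let $\beta_G=1$. If
$H_G\subseteq\cK_c$, let $\beta_G$ be the fraction of $\cK_c\setminus G$ that
is disconnected. Note that $\beta_G>0$ implies $h_G\geq2$. Indeed, if
$H_G=\{k\}\subseteq\cK_c$, then every $j\in\cK_c\setminus G$ is connected,
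because the group $G-k+j$ has a connected member.

\begin{theorem}[Communication load]
\label{thm:load}
For every feasible $\cD$ and every function assignment, the one-shot scheme of
Section~\ref{sec:scheme} has load
\[
\Lg=\frac{1}{K_0|\cG|}\sum_{G\in\cG}\lambda_G,
\]
where
\begin{equation}
\lambda_G=(1-\beta_G)\alpha_G
+\beta_G\max\Bigl\{\alpha_G,\frac{\sigma_G}{h_G-1}\Bigr\}
\label{eq:lambda}
\end{equation}
and the second term is omitted when $\beta_G=0$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:scheme}.
\end{IEEEproof}

\begin{corollary}[No-disconnection load]
\label{cor:load}
Let $\cD=\emptyset$. If $C_{\rm new}\geq1$ or $C=1$, then
$K_0\Lg=\rho_{\max}$. Otherwise,
\[
K_0\Lg=\max\Bigl\{\rho_{\max},\frac{K-\tau}{\tau-1}\Bigr\}
\leq\rho_{\max}+\frac{\rho_{\min}}{\tau-1}.
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

Let $\Ld$ denote the load of the scheme of \cite{LCW}. The next proposition is
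needed only for statements about that particular scheme.

\begin{proposition}[The scheme of Li, Cheng, and Wu]
\label{prop:array}
For every feasible $\cD$ and every function assignment, the scheme of
\cite{LCW} is correct, its load is given by \eqref{eq:dyn} below, and
$\Lg\leq\Ld$. If $\cD=\emptyset$ and $\tau>1$, then $K_0\Ld=\rho_{\max}$ when
$C_{\rm new}\geq1$, and $K_0\Ld\leq\rho_{\max}+\rho_{\min}/(\tau-1)$ when
$C_{\rm new}=0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:array}.
\end{IEEEproof}

\begin{theorem}[Converse for all Shuffle schemes]
\label{thm:converse}
Fix a feasible placement $\cM$, a function assignment, and a set $\cA$ of
connected workers. If $r_n$ workers of $\cA$ cache file $n$, then
\begin{equation}
L^*(\cM)\geq\frac{1}{NK_0}\sum_{k\in\cA}\ \sum_{n\notin\cM_k}
\frac{\gamma_k}{r_n+1}.
\label{eq:converse}
\end{equation}
If $\cD=\emptyset$, then for every initial cluster $c$,
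\begin{equation}
K_0\Lm\geq\frac{K_c-t_c}{t_c+1}.
\label{eq:free}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The choice $\cA=\cK_c\setminus\cD$ gives \cite[Theorem~2]{LCW} without its
one-shot hypothesis. We can now state the main theorem.

\begin{theorem}[Constant-factor guarantee without disconnections]
\label{thm:gap}
Let $\cD=\emptyset$.

(a) If $\tau>1$, then both $L=\Lg$ and $L=\Ld$ satisfy
\[
\frac{L}{\Lm}\leq\Bigl(1+\frac1{t_\star}\Bigr)
\begin{cases}
1,&C_{\rm new}\geq1,\\[2pt]
1+\dfrac{\rho_{\min}}{\rho_{\max}(\tau-1)},&C_{\rm new}=0.
\end{cases}
\]
The right side is at most $2$ in the first case and at most $4$ in the second.

(b) For all $\tau\geq1$ and $C_{\rm new}\geq0$,
\[
\Lg\leq(1+1/t_\star)\Lm\leq2\Lm.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

By \eqref{eq:order}, part (a) implies both inequalities of
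\cite[Theorem~3]{LCW}. The parameter $t_0$ used there equals $\tau$ when
$C_{\rm new}=0$. Since the load \eqref{eq:lambda} is explicit, it can also be
compared with the converse when workers disconnect.

\begin{corollary}[Guarantee with disconnections]
\label{cor:disc}
For every feasible $\cD$ and every function assignment, $\Lg\leq6\Lm$, where
$\Lm$ refers to the same $\cD$ and the same assignment.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

\section{Illustrative Example}
\label{sec:example}
We borrow the cluster parameters of the example in \cite{LCW}:
$\cK_1=\{1,2\}$, $t_1=1$, $\cK_2=\{3,4,5\}$, $t_2=2$, and $N=12$. Each of the
six groups caches its own batch of two files. Suppose first that both clusters
are initial and no worker disconnects.

Consider the group $\{1,3,4\}$. In this group, worker $1$ is to receive its two
IVs $x,x'$ from the batch of $\{2,3,4\}$. Worker $3$ is to receive one IV $y$
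from the batch of $\{1,4,5\}$, and worker $4$ one IV $z$ from the batch of
$\{1,3,5\}$. Write these demands as
\[
(x,\,x'),\qquad(0,\,y),\qquad(z,\,0).
\]
Worker $3$ wants nothing in the first position, so it can send $x\oplus z$.
Worker $4$ wants nothing in the second, so it can send $x'\oplus y$. All three
workers decode. The six groups are alike, and $\Lg=12/60=1/5$. The scheme of
\cite{LCW} spends $1+3/2$ IVs per group here, so $\Ld=1/4$.

Now let cluster $2$ be an arrival, let worker $2$ disconnect, and give its
function to worker $3$. Then $b_1=1$, $b_3=1/2$, and $b_4=b_5=0$. The six
values of $\lambda_G$ are $1,1,1,\frac12,\frac12,0$. Hence $\Lg=1/3$, which
equals the load found for this case in \cite{LCW}.

\section{General Achievable Scheme}
\label{sec:scheme}
This section proves Theorem~\ref{thm:load}. We measure data in \emph{units} of
$NT/|\cG|$ bits. Every length below is a rational number of units, and we take
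$T$ so that each is a whole number of bits.

\subsection{File Placement}
Split the files into $|\cG|$ equal batches indexed by the groups. Batch $B$ is
cached by exactly the members of $B$. A worker of $\cK_c$ belongs to a fraction
$t_c/K_c$ of the groups, so it caches $M_c$ files. When cluster $c$ arrives,
each existing batch is split equally among the $t_c$-subsets of $\cK_c$, which
changes no existing cache. This is the placement of \cite{LCW}.

\subsection{Allocation of Demands to Groups}
\label{sec:swap}
A connected worker $k\in\cK_c$ needs $\gamma_k$ units from each batch
$B\not\ni k$. Cut these data into $t_c$ equal \emph{pieces}, labeled by the
workers $j\in B\cap\cK_c$. Allocate the piece with label $j$ to the group
$G=B-j+k$, and call it $x_{G,k,j}$.

The swap is inverted by $B=G-k+j$. So a group $G$ receives exactly one piece
for each $k\in H_G$ and each $j\notin G$ in the cluster of $k$. Consequently:
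\begin{itemize}
\item[(i)] The pieces in $G$ wanted by $k\in H_G\cap\cK_c$ have total length
$(K_c-t_c)\gamma_k/t_c=b_k$.
\item[(ii)] The piece $x_{G,k,j}$ is cached by $j$ and by every member of
$G-k$, and by no one else.
\end{itemize}

\subsection{Delivery}
\begin{lemma}[Exchange of unequal strings]
\label{lem:exchange}
Suppose that each of $h\geq2$ workers wants one string that all the others
know, and let $a_k\geq0$ be the length of the string wanted by worker $k$. The
workers can deliver all the strings by one-shot broadcasts of total length
\[
a=\max\Bigl\{\max_ka_k,\ \frac{1}{h-1}\sum_ka_k\Bigr\}.
\]
\end{lemma}
\begin{IEEEproof}
Measure lengths in bits. The numbers $a-a_k$ are nonnegative, and their sum is
$ha-\sum_ka_k\geq a$. We can therefore partition $[a]$ into sets $I_k$,
possibly empty, with $|I_k|\leq a-a_k$. Insert zeros into the string wanted by
$k$ to obtain a string $z_k$ of length $a$ that vanishes on $I_k$. Worker $k$
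knows $z=\bigoplus_iz_i$ on $I_k$ and broadcasts that part. Everyone now has
$z$, and worker $k$ cancels the other strings, bit by bit, to obtain $z_k$.
\end{IEEEproof}

Serve each group $G$ as follows.

\textit{Step 1 (only if $H_G$ lies in one cluster $\cK_c$):} Each connected
$j\in\cK_c\setminus G$ broadcasts $\bigoplus_{k\in H_G}x_{G,k,j}$, with the
shorter pieces padded by zeros. By (ii), $j$ can form this XOR and each
$k\in H_G$ can decode it. Each XOR has length $\alpha_G/(K_c-t_c)$, so the step
costs $(1-\beta_G)\alpha_G$ units.

\textit{Step 2:} By (i) and (ii), each $k\in H_G$ now lacks $\beta_Gb_k$ units
of the data allocated to $G$, and all other members of $H_G$ know them. If
$\beta_G>0$, then $h_G\geq2$, and we apply Lemma~\ref{lem:exchange} to $H_G$.

The two steps cost the two terms of \eqref{eq:lambda} and deliver every piece
allocated to $G$. Since $NQT$ bits are $K_0|\cG|$ units,
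Theorem~\ref{thm:load} follows.

\section{Conclusion}
\label{sec:conclusion}
Under the product placement, the dynamic Shuffle splits into one exchange per
group, and zero padding handles the unequal demands within each exchange.
Together with the acyclic bound, this proves the no-disconnection guarantee of
Li, Cheng, and Wu against all Shuffle schemes. Our guarantee with
disconnections takes the function assignment as given. We have not determined
the best assignment or the best constant in that case.

\appendices

\section{Proof of Corollary~\ref{cor:load}}
\label{app:cor}
Here $b_k=\rho_c$ in an initial cluster $c$, and $b_k=0$ in an arriving
cluster. Every group has $h_G=\tau$ and $\alpha_G=\rho_{\max}$. If $C=1$, then
$\beta_G=0$ and $\lambda_G=\rho_{\max}$. If $C\geq2$, then $\beta_G=1$ and
\[
\sigma_G\leq(\tau-1)\rho_{\max}+\min_{k\in G}b_k.
\]
The minimum is $0$ if a cluster arrives, and $\rho_{\min}$ otherwise. In the
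latter case, $\sigma_G=\sum_ct_c\rho_c=K-\tau$. Substituting into
\eqref{eq:lambda} proves the corollary.

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
Fix a scheme of load $L$ and an order of $\cA$. \emph{Mark} the IV $v_{q,n}$ if
the owner of $q$ lies in $\cA$ and strictly precedes every worker of $\cA$ that
caches file $n$. Set all unmarked IVs to zero.

The broadcasts now determine the marked IVs. To see this, run the decoders of
$\cA$ in order. Every marked IV cached by the current worker belongs to a
function of an earlier worker and has already been decoded. So the current
worker's cache is known, and its decoder can be run. It follows that
\[
LNK_0T\geq T\cdot(\text{number of marked IVs}).
\]
Choose the order uniformly at random. A worker $k\in\cA$ with $n\notin\cM_k$
precedes all $r_n$ holders of file $n$ in $\cA$ with probability $1/(r_n+1)$.
Taking expectations gives \eqref{eq:converse}.

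Now let $\cD=\emptyset$, and let $\cA=\cK_c$ be an initial cluster. Then
$\gamma_k=1$ on $\cA$, and the $r_n$ have mean $t_c$ for every placement. Since
$(K_c-r)/(r+1)$ is convex for $r\geq0$,
\[
K_0L^*(\cM)\geq\frac1N\sum_{n=1}^N\frac{K_c-r_n}{r_n+1}
\geq\frac{K_c-t_c}{t_c+1}.
\]

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}
(a) Apply \eqref{eq:free} to an initial cluster with $\rho_c=\rho_{\max}$ and
$t_c=t_\star$. This gives
\begin{equation}
\rho_{\max}\leq(1+1/t_\star)K_0\Lm.
\label{eq:rho}
\end{equation}
Combine \eqref{eq:rho} with Corollary~\ref{cor:load} for $\Lg$, and with
Proposition~\ref{prop:array} for $\Ld$. Each factor in the resulting bound is
at most $2$, since $t_\star\geq1$, $\tau\geq2$, and
$\rho_{\min}\leq\rho_{\max}$.

(b) Only the case $C_{\rm new}=0$ remains, and then $K_0=K$. Here we use the
converse in \cite[Theorem~1]{CDC}: if each of $K$ workers owns one function and
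the caches hold $\tau N$ files in total, with $\tau\in[K]$, then every
placement and Shuffle scheme has load at least $(K-\tau)/(K\tau)$. If $C=1$,
then $\Lg$ equals this bound. If $C\geq2$, then $\tau-1\geq t_\star$, and so
\[
\frac{K-\tau}{\tau-1}
=\Bigl(1+\frac1{\tau-1}\Bigr)\frac{K-\tau}{\tau}
\leq\Bigl(1+\frac1{t_\star}\Bigr)K_0\Lm.
\]
Together with \eqref{eq:rho}, this bounds both terms of the maximum in
Corollary~\ref{cor:load}.

\section{Proof of Proposition~\ref{prop:array}}
\label{app:array}
We first restate the definition of the scheme of \cite{LCW} in our notation.
None of the results proved there is assumed.

\textit{The scheme in terms of groups.}
The basic PDA of cluster $c$ has $t_c$ copies of a row for each $t_c$-subset of
$\cK_c$, numbered $i=0,\ldots,t_c-1$. Identify the members of each
$(t_c+1)$-subset $S$ with the residues modulo $t_c+1$. Up to renaming symbols,
copy $i$ of row $S-k$ carries in column $k$ the symbol $(S,j)$ with $j=k-i-1$.
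As $i$ varies, $j$ runs once through $S-k$. Thus $(S,j)$ occurs once in each
column of $S-j$, and its all-star row is $S-j$.

Put $P=\prod_ct_c$, and call $1/P$ of a unit a \emph{packet}. In the Cartesian
product, batch $B$ occupies $P$ rows. In column $k\in\cK_c\setminus B$, each
label $j\in B\cap\cK_c$ occurs in $P/t_c$ of these rows, and those entries are
processed under the index tuple corresponding to $B-j+k$. This is an instance
of the allocation in Section~\ref{sec:swap}.

In \emph{episode} $u$, a worker is active if $\gamma_k\geq u$, and it is served
for its $u$th function. For each episode and each group $G$, the scheme
proceeds as follows.
\begin{itemize}
\item Each cluster $c$ containing an active member of $G$ has a list of
$P\rho_c$ items, $P/t_c$ for each $j\in\cK_c\setminus G$. Such an item holds
one packet of $x_{G,k,j}$ for each active $k\in G\cap\cK_c$.
\item The lists are emptied in \emph{rounds}. The merge rule takes at most one
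item from each list, and takes one from every currently longest list. We use no
other property of this rule.
\item A round $s$ with $n_s$ receivers is sent as one XOR if some connected
worker caches all its packets. These rounds form $\cS_1^u\cup\cS_2^u$. The
other rounds form $\cS_3^u$ and are exchanged among their receivers.
\end{itemize}

\textit{Correctness and load.}
Each wanted packet lies in exactly one round, and by (ii) the other receivers
of that round cache it. A round in $\cS_3^u$ has $n_s\geq2$, since every file
has a connected holder. Its exchange is Lemma~\ref{lem:exchange} with equal
lengths and costs $n_s/(n_s-1)$ packets. Hence
\begin{equation}
\Ld=\sum_u\frac{|\cS_1^u|+|\cS_2^u|
+\sum_{s\in\cS_3^u}\frac{n_s}{n_s-1}}{K_0\FCart},
\label{eq:dyn}
\end{equation}
which is \cite[Theorem~1]{LCW}.

\textit{No disconnections.}
We count as in \cite{LCW}. There is one episode, with $P\rho_{\max}$ rounds per
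group. By (ii), a round costs one packet unless all $\tau$ members of $G$ are
receivers. With an arrival this never happens. Without arrivals it happens at
most $P\rho_{\min}$ times per group, at an extra cost of at most $1/(\tau-1)$
packets each time. This gives the two stated expressions.

\textit{Comparison with $\Lg$.}
Fix $G$, and consider its rounds in all episodes. Call a piece \emph{early} if
our Step~1 sends it, and \emph{late} otherwise. If early pieces exist, each
episode has at most one list, so each round is a single item. Thus no round
mixes early and late pieces. A round costs at least one packet and carries at
most one packet per receiver. The early rounds therefore cost at least
$(1-\beta_G)\alpha_G$ units, and the late rounds at least $\beta_G\alpha_G$.

A late round also costs at least $n_s/(h_G-1)$ packets. This could fail only if
$n_s=h_G$ and one connected worker $j$ cached all its packets. By (ii), $j$
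would then lie outside $G$ and be the label of every packet in the round. So
$H_G$ would lie in the cluster of $j$, and the round would be early. Summing
over the late rounds shows that, when $\beta_G>0$, they cost at least
$\beta_G\sigma_G/(h_G-1)$ units. The rounds of $G$ thus cost at least
$\lambda_G$, and $\Lg\leq\Ld$.

\section{Proof of Corollary~\ref{cor:disc}}
\label{app:disc}
Put $\Lambda=K_0\Lm$ and $\mu_k=M_c/N$ for $k\in\cK_c$, so that
$\mu_kb_k=\gamma_k(1-\mu_k)$. Taking $\cA=\{k\}$ in \eqref{eq:converse} gives
$\mu_kb_k\leq\Lambda$ for each connected $k$. Next, let $\cA$ be a set of
connected workers with $\mu(\cA):=\sum_{k\in\cA}\mu_k\leq1$. For $k\in\cA$ and
any placement,
\[
\sum_{n\notin\cM_k}r_n\leq N\mu(\cA-k)\leq N(1-\mu_k).
\]
Since $1/(r+1)\geq1-r/2$ for integers $r\geq0$, the bound \eqref{eq:converse}
gives $\sum_{k\in\cA}\mu_kb_k\leq2\Lambda$.

Sort the connected workers by decreasing $b_k$, and let $\cA$ be the longest
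prefix with $\mu(\cA)\leq1$. If a next worker $p$ exists, put $b=b_p$ and note
that $1-\mu(\cA)<\mu_p$. Otherwise put $b=0$. In both cases,
$(1-\mu(\cA))b\leq\Lambda$ and
\[
\alpha_G\leq b+\sum_{k\in\cA\cap G}(b_k-b).
\]
Worker $k$ lies in a fraction $\mu_k$ of the groups, so
\[
\frac1{|\cG|}\sum_{G}\alpha_G
\leq\sum_{k\in\cA}\mu_kb_k+(1-\mu(\cA))b\leq3\Lambda.
\]
Finally, $\sigma_G\leq h_G\alpha_G$ implies $\lambda_G\leq2\alpha_G$, and
therefore $K_0\Lg\leq6\Lambda$.

\end{document}
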